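\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\newcommand{\law}{\stackrel{\mathrm{law}}{\longrightarrow}}

\title{A central limit theorem for $4$-tuplewise independent linear constructions with large independent subfamilies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study random variables with a common arbitrary margin (of finite positive variance) built from the coordinates of a uniform element of a subgroup of $G^n$, where $G$ is a fixed finite abelian group. These `linear constructions' include random graph colorings and all linear codes. In general, no fixed order of tuplewise independence guarantees that they satisfy a central limit theorem (CLT). We prove that $4$-tuplewise independence of the coordinates \emph{does} suffice, provided that every polynomially large set of coordinates contains a polynomially large mutually independent subset. A mild bound on the growth of high moments can replace this condition. No locality, bounded degree or mixing is assumed, and $4$ cannot be lowered to $3$. As a consequence, over a prime field, $4$-tuplewise independence implies the CLT in every proper minor-closed class of linear codes.
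\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Limited independence} is enough for many purposes in probability. A family of random variables is called $K$-tuplewise independent if any $K$ of its members are mutually independent. The classical CLT does not survive this weakening. Counterexamples are given for $K=2$ by Janson \cite{Janson} and Avanzi et al.\ \cite{Avanzi}, and for every $K$ by Pruss \cite{Pruss} and by Bradley and Pruss \cite{BP}.

The standard way to produce limited independence is linear algebra: one takes linear forms in a few independent uniform variables, see, e.g., Joffe \cite{Joffe}. Boglioni Beaulieu, Lafaye de Micheaux and Ouimet \cite{BLO} use a construction of this kind. They color the vertices of a graph at random and attach a variable to each edge. This gives triplewise independent counterexamples to the CLT with a nearly arbitrary margin; Rai\v{c} \cite{Raic} later removed their restriction on the margin. They also observed that the counterexamples seem to disappear at $K=4$, and they proposed the sparsity of graphs of large girth as the reason.

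For graphs, their prediction follows from a theorem of Bhattacharya, Diaconis and Mukherjee \cite{BDM}: with a fixed number of colors, the number of monochromatic edges is asymptotically Gaussian exactly when the number of $4$-cycles is negligible compared with the squared number of edges. See Athreya et al.\ \cite{Athreya} for biased colorings. Such results belong with the fourth moment theorems of de Jong \cite{deJong}, Nualart and Peccati \cite{NP}, and D\"obler and Krokowski \cite{DK}, all of which concern statistics of \emph{bounded degree} in independent variables. A general linear construction has no such representation. For linear codes, the classical theorem of Sidel'nikov \cite{Sidelnikov} gives a Gaussian weight distribution, but it requires $K\to\infty$. For fixed $K$, Bazzi \cite{Bazzi} obtains a binomial approximation after shifting the code by a random vector.

This leaves open how far the phenomenon seen in \cite{BLO} extends, and what causes it. We show that it needs neither a graph nor bounded degree. It comes from linearity together with one weak property of graphs: any $s$ edges contain a forest with at least $\sqrt{s}$ edges, and the variables on a forest are mutually independent. Any positive power of $s$ would do equally well. To our knowledge, no CLT of this generality was known for a fixed order of independence.

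In Section~\ref{sec:construction}, we define linear constructions and state two conditions, one on independent subfamilies and one on moments. In Section~\ref{sec:main}, we prove that, under either condition, $4$-tuplewise independence of the underlying coordinates implies the CLT.

In Section~\ref{sec:examples}, we apply this result to graphs, to minor-closed classes, to transitive codes and to trigonometric sums. For minor-closed classes over a prime field we obtain a dichotomy: either $K=4$ is enough, or no $K$ is.

Lastly, in Section~\ref{sec:general}, we show by example that none of the assumptions can simply be dropped.

\section{Linear constructions}\label{sec:construction}

Fix a finite abelian group $G$ of order $\ell\geq2$. For each $n$ in an infinite set of integers, let $(Y_1,\dots,Y_n)$ be uniformly distributed on a subgroup $C_n$ of $G^n$, and assume that each $Y_j$ is uniform on $G$. We call this array a \emph{linear construction} and the $Y_j$'s its \emph{coordinates}. The subgroups for different $n$ need not be related. All limits are taken as $n\to\infty$.

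Let $U_1,\dots,U_n$ be i.i.d.\ uniforms on $(0,1)$, independent of the coordinates. Fix a Borel function $g:G\times(0,1)\to\R$, and set
\begin{equation}\label{eq:X}
X_j=g(Y_j,U_j),\qquad S_n=\frac{\sum_{j=1}^nX_j-n\mu}{\sigma\sqrt n},
\end{equation}
where $\mu$ and $\sigma^2$ are the mean and variance of $X_1$. We assume that $0<\sigma^2<\infty$. If the $Y_j$'s are $K$-tuplewise independent, then so are the $X_j$'s. Any margin $F$ can be obtained: number the elements of $G$ by $\iota:G\to\{0,\dots,\ell-1\}$ and take $g(y,u)=F^{-1}((\iota(y)+u)/\ell)$. As in \cite{BLO}, we also put
\[
\Xi_n=\#\{j:Y_j=0\},\qquad \xi_n=\frac{\Xi_n-n\ell^{-1}}{\sqrt{n\ell^{-1}(1-\ell^{-1})}}.
\]

The construction of \cite{BLO} is the case $G=\Z/\ell\Z$ and $Y_e=M_u-M_v$, where $e=(u,v)$ runs over the edges of a graph and the $M_v$'s are i.i.d.\ uniforms. When $\ell$ is prime, $C_n$ is an arbitrary linear code with no zero coordinate, and $K$-tuplewise independence means that its dual distance is at least $K+1$.

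Our two conditions are as follows. Throughout, $\|\cdot\|_p$ is the $L^p$ norm.

\begin{condition}\label{cond:1}
For every $\beta>0$ there is a $\kappa>0$ such that, for all large $n$, every set of at least $n^\beta$ coordinates contains at least $n^\kappa$ mutually independent ones.
\end{condition}

\begin{condition}\label{cond:2}
For every $\varepsilon>0$ there is a $\kappa>0$ such that $\|\xi_n\|_{n^\kappa}\leq n^\varepsilon$ for all large $n$.
\end{condition}

\begin{rem}\label{rem:conditions}
Condition~\ref{cond:2} holds if $\|\xi_n\|_p\leq(p\log n)^C$ for some constant $C$, all large $n$ and all $p\geq2$. In particular, it holds if $\sup_n\PP(|\xi_n|>x)\leq C\exp(-x^c)$ for some $c,C>0$ and all $x>0$. Condition~\ref{cond:1} is a weak, finite analogue of the arithmetic conditions that describe Sidon sets and $p$-Rider sets in harmonic analysis, see \cite{Pisier,LLQR}. For pairwise independent coordinates it implies Condition~\ref{cond:2}; we prove this in Appendix~\ref{app}.
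\end{rem}

\section{Main result}\label{sec:main}

\begin{thm}\label{thm:main}
Consider a linear construction whose coordinates are $4$-tuplewise independent. If Condition~\ref{cond:1} or Condition~\ref{cond:2} holds, then, for every $g$ as in \eqref{eq:X},
\[
S_n\law N(0,1).
\]
\end{thm}

\begin{rem}
The theorem describes what a linear counterexample with $K\geq4$ must contain. Along a subsequence, and for some $\beta>0$, there are $n^\beta$ coordinates among which at most $n^{o(1)}$ are mutually independent. When $\ell$ is prime, these coordinates are all determined by $n^{o(1)}$ of them.
\end{rem}

The core of the proof is a counting theorem for characters. For each $n$, consider a compact abelian group with its Haar probability measure. We write its dual group $\Gamma$ additively and denote by $\chi_z$ the character indexed by $z\in\Gamma$. For a finite set $B\subseteq\Gamma$, let $T_B=\sum_{a\in B}\chi_a$. A tuple of elements of $\Gamma$ is \emph{reduced} if no two of its entries add up to $0$.

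\begin{thm}\label{thm:count}
For each $n$, let $A\subseteq\Gamma\setminus\{0\}$ be a finite set with $A=-A$ and $m=|A|\to\infty$. Assume that
\begin{enumerate}
\item[\textup{(i)}] $\max_{z\neq0}\#\{(a,a')\in A^2:a+a'=z\}\leq m^{o(1)}$;
\item[\textup{(ii)}] for every $\varepsilon>0$ there is a $\kappa>0$ such that $\|T_A\|_{m^\kappa}\leq m^{1/2+\varepsilon}$ for all large $n$.
\end{enumerate}
Let $R_k$ be the number of reduced tuples in $A^k$ with sum $0$. Then, for every $k\geq1$, there is an $\varepsilon_k>0$ such that $R_k\leq m^{k/2-\varepsilon_k}$ for all large $n$.
\end{thm}

\begin{rem}
We argue by contradiction. From too many zero sums we build a `gate', that is, a rule which changes a few summands without changing their total. Assumption (i) implies that a chain of gates remembers each of its inputs, with a power saving that does not deteriorate as the chain gets longer. A long random sum can then be rewritten in more ways than assumption (ii) permits. The general idea of chaining short linear relations also drives the lower bounds of Kothari and Manohar \cite{KM} for locally correctable codes.
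\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:count}]
By Lemma~\ref{lem:app}, we may assume Condition~\ref{cond:2}. Let $\Gamma$ be the dual of $C_n$. Let $A$ consist of the characters $y\mapsto\psi(y_j)$, where $1\leq j\leq n$ and $\psi$ is a nontrivial character of $G$. By pairwise independence they are distinct, so $m=(\ell-1)n$, and
\begin{equation}\label{eq:T}
T_A=\sum_{j=1}^n\big(\ell\,\ind_{\{Y_j=0\}}-1\big)=\sqrt m\,\xi_n.
\end{equation}
Thus Condition~\ref{cond:2} is equivalent to (ii).

An identity $a+a'=b+b'$ in $A$ involves at most four coordinates. These are independent and uniform, so the identity holds coordinate by coordinate. A nonzero sum therefore has two representations if it involves two coordinates, and at most $\ell$ if it involves one. This gives (i), and hence $R_d=o(n^{d/2})$ for all $d\geq1$.

Suppose first that $g$ is bounded and $\mu=0$, and let $g_t(y)=\E[g(y,U_1)^t]$. Then $\E[(\sum_jX_j)^k]$ is the sum, over the partitions of $\{1,\dots,k\}$, of
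\[
\sum_{j_1,\dots,j_r\text{ distinct}}\E\Big[\prod_{i=1}^rg_{k_i}(Y_{j_i})\Big],
\]
where $k_1,\dots,k_r$ are the block sizes. Expand each $g_{k_i}$ in the characters of $G$. The terms that use only trivial characters add up to the $k$-th moment of the corresponding i.i.d.\ sum.

Consider a term in which $d\geq1$ blocks receive nontrivial characters. Since $g_1$ has mean zero, we may assume that all other blocks have size at least $2$, so there are at most $(k-d)/2$ of them. The $d$ characters belong to distinct coordinates and thus form a reduced tuple. Their product has mean zero unless that tuple has sum $0$. The term contributes $O(R_d\,n^{(k-d)/2})=o(n^{k/2})$. Hence all moments of $S_n$ converge to those of $N(0,1)$, which proves the theorem for bounded $g$.

For general $g$, write $g=g\ind_{\{|g|\leq c\}}+g\ind_{\{|g|>c\}}$ and center both parts. By pairwise independence, the contribution of the second part to $S_n$ has variance at most $\sigma^{-2}\E[X_1^2\ind_{\{|X_1|>c\}}]$, for every $n$. Letting $c\to\infty$ completes the proof.
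\end{proof}

The rest of this section proves Theorem~\ref{thm:count}.

\subsection{Preliminary estimates}

We write $u\la v$, or $v\ga u$, if $u\leq m^{o(1)}v$. The $o(1)$ may depend on fixed parameters, but it is uniform over group elements and tuples. The sum of the entries of a tuple $y$ is denoted by $\Sigma y$.

Say that a finitely supported function $f:\Gamma\to[0,\infty)$, depending on $n$, has \emph{order} $N$ if
\[
\Big\|\sum_zf(z)\chi_z\Big\|_p\la N^{1/2}\quad\text{for every fixed }p<\infty.
\]
Reflection $z\mapsto-z$ preserves the order. Orders multiply under convolution, by H\"older's inequality. If $f$ has order $N$ and $0\leq f'\leq\lambda f$, then $f'$ has order $\lambda^2N$, as one sees by expanding the even moments. By (ii), $\ind_A$ has order $m$. Hence
\[
r_j(z)=\#\{y\in A^j:\Sigma y=z\}
\]
has order $m^j$. Parseval's identity and (i) show that, if $f$ has order $N$, then
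\begin{equation}\label{eq:pairs}
\sum_zf(z)^2\la N\qquad\text{and}\qquad\sum_{a,a'\in A,\ a\neq a'}f(a-a')^2\la N.
\end{equation}

We will also use the following standard trace bound.

\begin{lem}\label{lem:trace}
Let $B,E\subseteq\Gamma$ be finite, let $p\geq2$ be even, and let $f,f'$ be probability mass functions supported in $E$. Then
\[
\sum_z\sum_{a\in B}\sqrt{f(z)f'(z+a)}\leq|E|^{1/p}\,\|T_B\|_p.
\]
\end{lem}

\begin{proof}
The left side is at most the operator norm of the matrix $M=(\ind_B(z'-z))_{z,z'\in E}$. Moreover,
\[
\|M\|^p\leq\operatorname{tr}\big[(MM^\top)^{p/2}\big]\leq|E|\cdot\#\{a\in B^p:a_1-a_2+\dots-a_p=0\}=|E|\,\|T_B\|_p^p.\qedhere
\]
\end{proof}

\subsection{A minimal obstruction}

From now on, suppose that the conclusion of Theorem~\ref{thm:count} fails.

\begin{lem}\label{lem:minimal}
There are an integer $j\geq3$, a number $\gamma\in(0,1]$ and, along a subsequence, sets $Q\subseteq A^j$ and $W\subseteq\Gamma$ such that:
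\begin{enumerate}
\item[\textup{(a)}] $|Q|\ga m^{j-\gamma}$, and $\Sigma y\in W$ for all $y\in Q$;
\item[\textup{(b)}] $|W|=m^{j-2\gamma+o(1)}$, and $\ind_W$ has order $m^{j-2\gamma}$;
\item[\textup{(c)}] if all entries but one are prescribed, the number of tuples in $Q$ is $\la m^{1-\gamma}$;
\item[\textup{(d)}] if one entry and the sum are prescribed, the number of tuples in $Q$ is $\la1$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a sequence of sets $Q\subseteq A^j$ of reduced tuples, defined along a subsequence, \emph{critical} if for some fixed $\gamma>0$,
\[
|Q|\ga m^{j-\gamma}\qquad\text{and}\qquad|\{\Sigma y:y\in Q\}|\la m^{j-2\gamma}.
\]
By assumption, $R_k\ga m^{k/2}$ along a subsequence for some $k$. The reduced $k$-tuples with sum $0$ are then critical, with $\gamma=k/2$. Choose a critical sequence with the smallest possible $j$, and let $W$ be its set of sums. If $j\leq2$, then (i) gives $|Q|\la|W|$, which is impossible. So $j\geq3$.

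Delete from $W$ each element with fewer than $|Q|/(2|W|)$ representations in $Q$, and delete those representations from $Q$. At least half of $Q$ remains, and now $r_j\ga m^\gamma$ on $W$. Thus $\ind_W$ has order $m^{j-2\gamma}$. The Cauchy--Schwarz inequality gives
\[
|Q|^2\leq|W|\sum_zr_j(z)^2\la|W|\,m^j,
\]
which proves (b). We do not change $W$ again.

Let $d(u)=\#\{a\in A:u+a\in W\}$. Since $d=\ind_W*\ind_A$, we have
\begin{equation}\label{eq:d}
\sum_ud(u)^2\la m^{j+1-2\gamma}.
\end{equation}
Fix $i\leq j$ and $\varepsilon>0$, and write $u_i(y)=\Sigma y-y_i$. We claim that only $o(|Q|)$ tuples $y\in Q$ satisfy $d(u_i(y))>m^{1-\gamma+\varepsilon}$.

Suppose not. Split the values of $d$ into $O(\log m)$ dyadic ranges and pass to a further subsequence. We obtain $\eta\geq\varepsilon$ and $Q'\subseteq Q$ with $|Q'|\ga m^{j-\gamma}$, on which $d(u_i(y))=m^{1-\gamma+\eta+o(1)}$. Erasing the $i$-th entry of the tuples in $Q'$ produces $\ga m^{j-1-\eta}$ reduced $(j-1)$-tuples. By \eqref{eq:d}, they have $\la m^{j-1-2\eta}$ distinct sums. This contradicts the minimality of $j$ and proves the claim.

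Next, the number of $(j-1)$-tuples whose sum $u$ has $r_{j-1}(u)>m^{2\varepsilon}$ is at most $m^{-2\varepsilon}\sum_ur_{j-1}(u)^2\la m^{j-1-2\varepsilon}$. Therefore, the number of $y\in Q$ with
\[
d(u_i(y))\leq m^{1-\gamma+\varepsilon}\qquad\text{and}\qquad r_{j-1}(u_i(y))>m^{2\varepsilon}
\]
is $\la m^{j-\gamma-\varepsilon}$, and hence $o(|Q|)$.

Let $\varepsilon$ tend to zero sufficiently slowly, and delete both kinds of exceptional tuples for every $i$. Property (a) still holds. Each remaining $y$ has $d(u_i(y))\la m^{1-\gamma}$ and $r_{j-1}(u_i(y))\la1$ for all $i$, which gives (c) and (d). Finally, $d(u_i(y))\geq1$ forces $\gamma\leq1$.
\end{proof}

\subsection{The gate}

We work along the subsequence of Lemma~\ref{lem:minimal}. Put
\[
\mathcal Z=A^{j-2}\times W,\qquad N=|\mathcal Z|=m^{2j-2-2\gamma+o(1)}.
\]
The function $\rho(z)=\#\{\zeta\in\mathcal Z:\Sigma\zeta=z\}$ equals $r_{j-2}*\ind_W$, so it has order $N$.

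\begin{lem}\label{lem:gate}
There are a set $\mathcal D\subseteq A\times\mathcal Z$ with $|\mathcal D|\ga mN$ and an involution $\tau=(\tau_1,\tau_2)$ of $\mathcal D$ such that:
\begin{enumerate}
\item[\textup{(G0)}] if $\tau(x,\zeta)=(x',\zeta')$, then $x+\Sigma\zeta=x'+\Sigma\zeta'$;
\item[\textup{(G1)}] for all $x,x'$, the number of $\zeta$ with $\tau_1(x,\zeta)=x'$ is $\la N/m$;
\item[\textup{(G2)}] for all $\zeta,x'$, the number of $x$ with $\tau_1(x,\zeta)=x'$ is $\la m^{1-\gamma}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal P=\{(y,y')\in Q^2:y_j=y'_j\}$. By Cauchy--Schwarz, $|\mathcal P|\geq|Q|^2/m\ga mN$. For $(y,y')\in\mathcal P$, define
\[
\phi(y,y')=\big(y_1,(y_2,\dots,y_{j-1},\Sigma y')\big)\in A\times\mathcal Z.
\]
We regard $(y,y')$ as an edge with ends $\phi(y,y')$ and $\phi(y',y)$. At both ends, the entries add up to $\Sigma y+\Sigma y'-y_j$. We will find many edges with disjoint ends.

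For $\omega\in A\times\mathcal Z$, let $D(\omega)=|\phi^{-1}(\omega)|$, and let $c(\omega)$ be the number of values taken by $y_j$ on $\phi^{-1}(\omega)$. Given $\omega$ and $y_j$, the tuple $y$ is known, and (d) leaves $\la1$ choices for $y'$. Thus $D(\omega)\la c(\omega)$.

Fix $a\neq a'$ in $A$. We count the points $\omega=(y_1,(y_2,\dots,y_{j-1},w))$ at which both values $a,a'$ occur. The tuples $(y_1,\dots,y_{j-1},a)$ and $(y_1,\dots,y_{j-1},a')$ lie in $Q$, so their sums are elements of $W$ that differ by $a-a'$. By (d), there are $\la(\ind_W*\ind_{-W})(a-a')$ choices for $(y_1,\dots,y_{j-1})$. Also, $w-a$ and $w-a'$ are both sums of $j-1$ elements of $A$, so there are at most $r_{2j-2}(a-a')$ choices for $w$. By Cauchy--Schwarz and \eqref{eq:pairs},
\[
\sum_\omega c(\omega)(c(\omega)-1)\la\sum_{a\neq a'}(\ind_W*\ind_{-W})(a-a')\,r_{2j-2}(a-a')\la m^{j-2\gamma}m^{j-1}\la|\mathcal P|.
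\]
Since $\sum_\omega c(\omega)\leq|\mathcal P|$, it follows that $\sum_\omega D(\omega)^2\leq\Delta|\mathcal P|$ for some $\Delta=m^{o(1)}$.

By Markov's inequality and the symmetry of $\mathcal P$, at least half of the edges have $D\leq4\Delta$ at both ends. Each such edge shares an end with at most $16\Delta$ edges, itself included. We can therefore select greedily at least $|\mathcal P|/(32\Delta)$ edges with pairwise disjoint sets of ends. Let $\mathcal D$ be the set of these ends. Let $\tau$ exchange the two ends of each selected edge, or fix them if they coincide. Then $|\mathcal D|\ga mN$ and (G0) holds.

For (G1), we count the pairs in $\mathcal P$ with $y_1=x$ and $y'_1=x'$. There are $m$ choices for the common last entry. Since $j\geq3$, property (c) then leaves $\la m^{j-3}m^{1-\gamma}$ choices for each of $y$ and $y'$. The total is $\la m^{2j-3-2\gamma}\la N/m$.

For (G2), the data $\zeta,x'$ determine $\Sigma y'$ and $y'_1$. By (d), there are $\la1$ choices for $y'$, and hence for $y_j$. The entries $y_2,\dots,y_j$ are now known, so (c) leaves $\la m^{1-\gamma}$ choices for $x=y_1$.
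\end{proof}

\subsection{Chains of gates}

Given $x_0\in A$ and $\zeta_1,\dots,\zeta_s\in\mathcal Z$, set successively
\[
(x_t,\zeta'_t)=\tau(x_{t-1},\zeta_t),\qquad1\leq t\leq s.
\]
This \emph{chain} is \emph{defined up to time $t$} if the first $t$ arguments of $\tau$ lie in $\mathcal D$. It is \emph{defined} if this holds for $t=s$, and then its \emph{output} is $x_s$. Each step can be undone, so the map
\begin{equation}\label{eq:chain}
(x_0,\zeta_1,\dots,\zeta_t)\longmapsto(x_t,\zeta'_1,\dots,\zeta'_t)
\end{equation}
is injective on its domain. By (G0), it preserves the total sum.

The point of the next lemma is that the exponent $\gamma/2$ does not depend on $s$.

\begin{lem}\label{lem:chain}
Fix an even integer $s\geq2$, and let $x_0,\zeta_1,\dots,\zeta_s$ be independent and uniform.
\begin{enumerate}
\item[\textup{(a)}] The chain is defined with probability $\ga1$.
\item[\textup{(b)}] Let $\emptyset\neq I\subseteq\{1,\dots,s\}$. Form a second chain $(\hat x_t)$ from the same $x_0$, replacing $\zeta_t$ by an independent copy $\hat\zeta_t$ for each $t\in I$. Then
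\[
\PP(\text{both chains are defined and }x_s=\hat x_s)\la m^{-\gamma/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The matrix $M(x,x')=N^{-1}\#\{\zeta:\tau_1(x,\zeta)=x'\}$ is symmetric, because $\tau$ is an involution. By the spectral theorem and Jensen's inequality, the required probability is
\[
m^{-1}\ind^\top M^s\ind\geq\big(m^{-1}\ind^\top M\ind\big)^s=\Big(\frac{|\mathcal D|}{mN}\Big)^s\ga1.
\]

(b) An event involving $x_t$ and $\hat x_t$ is understood to include that both chains are defined up to time $t$. Let $i=\max I$. Conditioning on all inputs except $\hat\zeta_i$ and using (G1), we get $\PP(x_i=\hat x_i)\la m^{-1}$. It remains to show that, for $i\leq t<s$,
\begin{equation}\label{eq:merge}
\PP(x_t\neq\hat x_t,\ x_{t+1}=\hat x_{t+1})\la m^{-\gamma/2}.
\end{equation}

Let $\pi(a,a')=\PP(x_t=a,\hat x_t=a')$ and $h=|I|$. The inputs of the two chains up to time $t$ take $mN^{t+h}$ equally likely values. Since \eqref{eq:chain} preserves sums, on the event $\{x_t=a,\hat x_t=a'\}$ we have
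\[
a-a'=\sum_{v\in I}\big(\Sigma\zeta_v-\Sigma\hat\zeta_v\big)-\sum_{v=1}^t\big(\Sigma\zeta'_v-\Sigma\hat\zeta'_v\big).
\]
Since \eqref{eq:chain} is injective, $a$ and the $2t+2h$ elements of $\mathcal Z$ on the right determine all these inputs. Consequently,
\[
\pi(a,a')\leq\frac{f(a-a')}{mN^{t+h}},
\]
where $f$ is the convolution of $t+h$ copies of $\rho$ and $t+h$ copies of its reflection. This function has order $N^{2t+2h}$, so \eqref{eq:pairs} gives
\begin{equation}\label{eq:generic}
\sum_{a\neq a'}\pi(a,a')^2\la m^{-2}.
\end{equation}

Let $q(a,a')$ be the proportion of $\zeta\in\mathcal Z$ for which $\tau_1(a,\zeta)$ and $\tau_1(a',\zeta)$ are defined and equal. By (G2), $\sum_{a,a'}q(a,a')^2\leq\sum_{a,a'}q(a,a')\la m^{2-\gamma}$. At time $t+1$, both chains use the same new input $\zeta_{t+1}$. The probability in \eqref{eq:merge} is therefore $\sum_{a\neq a'}\pi(a,a')q(a,a')$, and \eqref{eq:merge} follows from \eqref{eq:generic} and Cauchy--Schwarz.
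\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:count}]
Put $\varepsilon=\gamma/4$. By (ii), choose $\kappa>0$ such that $\|T_A\|_p\leq m^{1/2+\varepsilon/4}$ for large $n$, where $p$ is the largest even integer not exceeding $m^\kappa$. Then fix an even $s$ with $\gamma/(2s)<\kappa$, and let $b=\lceil m^{\gamma/(2s)}\rceil$.

Take independent uniform elements $x_0\in A$ and $\zeta_{t,l}\in\mathcal Z$, for $1\leq t\leq s$ and $1\leq l\leq b$. Call their collection the \emph{sample}, and set
\[
Z=\sum_{t,l}\Sigma\zeta_{t,l},\qquad V=x_0+Z.
\]
We first show that $V$ nearly determines $x_0$. For each possible value $v$ of $V$, let
\[
\mathcal L(v)=\{a\in A:\PP(x_0=a\mid V=v)\geq m^{-\varepsilon}\},
\]
so that $|\mathcal L(v)|\leq m^\varepsilon$. Let $f$ and $f'$ be the laws of $Z$ and $V$. They are supported in a set $E$ with $\log|E|=O(b\log m)=o(p)$. If $f(z)>0$ and $a\notin\mathcal L(z+a)$, then $f(z)<m^{1-\varepsilon}f'(z+a)$. Lemma~\ref{lem:trace} now yields
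\begin{equation}\label{eq:list}
\PP(x_0\notin\mathcal L(V))\leq m^{-(1+\varepsilon)/2}\sum_z\sum_{a\in A}\sqrt{f(z)f'(z+a)}\leq(1+o(1))\,m^{-\varepsilon/4}.
\end{equation}

For $J\in\{1,\dots,b\}^s$, let $x^J$ be the output, if defined, of the chain with inputs $x_0,\zeta_{1,J_1},\dots,\zeta_{s,J_s}$. Apply \eqref{eq:chain} to these inputs and leave the rest of the sample unchanged. This is an injection from the event $\{x^J\text{ is defined}\}$ into the sample space. It preserves $V$ and puts $x^J$ in the place of $x_0$. As the sample is uniform,
\[
\PP(x^J\text{ is defined and }x^J\notin\mathcal L(V))\leq\PP(x_0\notin\mathcal L(V)).
\]
Together with \eqref{eq:list} and Lemma~\ref{lem:chain}(a), this shows that $\PP(x^J\text{ is defined and }x^J\in\mathcal L(V))\ga1$, uniformly in $J$.

Finally, choose $J$ and $J'$ uniformly, independently of each other and of the sample. By Cauchy--Schwarz conditionally on the sample, and then Jensen's inequality,
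\[
\PP(x^J,x^{J'}\text{ are defined and equal})\geq m^{-\varepsilon}\,\PP\big(x^J\text{ is defined and }x^J\in\mathcal L(V)\big)^2\ga m^{-\gamma/4}.
\]
On the other hand, $\PP(J=J')=b^{-s}\leq m^{-\gamma/2}$. When $J\neq J'$, Lemma~\ref{lem:chain}(b) applies with $I=\{t:J_t\neq J'_t\}$. So the same probability is $\la m^{-\gamma/2}$. Since $\gamma>0$, we have a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}

Condition~\ref{cond:1} is often easy to check. Our first example recovers the graph case. The others do not assume bounded degree.

\subsection{First example: graphs}

Consider the construction of \cite{BLO} on a simple graph. If a set of $s$ edges has a maximal forest with $f$ edges, then $s\leq f^2$. Indeed, a component with $v\geq2$ vertices has at most $\binom v2\leq(v-1)^2$ edges. The differences $M_u-M_v$ along a forest are mutually independent, so Condition~\ref{cond:1} holds. Theorem~\ref{thm:main} gives the CLT for all graph sequences of girth at least $5$ whose number of edges tends to infinity.

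\subsection{Second example: minor-closed classes}

Let $\ell$ be prime. The sets of mutually independent coordinates are then the independent sets of an $\F_\ell$-representable matroid, which we call the matroid of the construction. Its \emph{minors} are obtained by discarding some coordinates and conditioning others to be zero. Graphs give one minor-closed class. The next theorem shows that the behavior noticed in \cite{BLO} is shared by every such class except the largest one.

\begin{thm}\label{thm:minor}
Let $\ell$ be prime, and let $\mathcal M$ be a minor-closed class of $\F_\ell$-representable matroids.
\begin{enumerate}
\item[\textup{(a)}] If $\mathcal M$ omits some $\F_\ell$-representable matroid, then $S_n\law N(0,1)$ for every linear construction with $4$-tuplewise independent coordinates and matroids in $\mathcal M$.
\item[\textup{(b)}] Otherwise, for every $K$, there is a linear construction with $K$-tuplewise independent coordinates and matroids in $\mathcal M$ for which $\xi_n$ does not converge in law to $N(0,1)$.
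\end{enumerate}
\end{thm}

\begin{proof}
(a) We use the growth rate theorem of Geelen, Kung and Whittle \cite{GKW} in the following form. Suppose that a minor-closed class does not contain all simple matroids of rank $2$, and that for no prime power $q$ does it contain all $\F_q$-representable matroids. Then there is a constant $c$ such that each simple member of rank $r$ has at most $cr^2$ elements.

This applies to $\mathcal M$, because a line over $\F_\ell$ has at most $\ell+1$ points, and the projective plane over $\F_q$ is $\F_\ell$-representable only when $q=\ell$. Any $s$ coordinates form a member of $\mathcal M$, which is simple by pairwise independence. At least $\sqrt{s/c}$ of them are thus mutually independent, and Condition~\ref{cond:1} holds.

(b) We use the classical trace codes. Fix an integer $D\geq K$ not divisible by $\ell$. Let $n$ be a power of $\ell$, and let $P$ be a uniform polynomial of degree at most $D$ over $\F_n$. Put $Y_x=\operatorname{Tr}_{\F_n/\F_\ell}P(x)$ for $x\in\F_n$. By interpolation, these coordinates are $(D+1)$-tuplewise independent. When $P$ has degree exactly $D$, Weil's bound \cite[Theorem 5.38]{LN} gives $|\sum_x\psi(Y_x)|\leq(D-1)\sqrt n$ for each nontrivial character $\psi$ of $\F_\ell$. By \eqref{eq:T}, $|\xi_n|\leq(D-1)\sqrt{\ell-1}$ with probability at least $1-1/n$. This excludes the limit $N(0,1)$.
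\end{proof}

\subsection{Third example: transitive codes}

A code is \emph{transitive} if it is invariant under a transitive group of permutations of its coordinates. Cyclic codes are the standard example. For transitive codes of rate $n^{-o(1)}$, the diverging dual distance in Sidel'nikov's theorem can be replaced by the constant $5$.

\begin{thm}
Let $\ell$ be prime. Let $C_n\subseteq\F_\ell^n$ be transitive linear codes of dimension $n^{1-o(1)}$ and dual distance at least $5$. Then the standardized Hamming weight of a uniform codeword converges in law to $N(0,1)$.
\end{thm}

\begin{proof}
Fix a set of $\dim C_n$ mutually independent coordinates. Its image under a uniform element of the permutation group is again mutually independent, and meets a given set $I$ in $|I|\dim C_n/n$ coordinates on average. Hence Condition~\ref{cond:1} holds. Apply Theorem~\ref{thm:main} with $g(y,u)=\ind_{\{y\neq0\}}$.
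\end{proof}

\subsection{Fourth example: trigonometric sums}

Theorem~\ref{thm:count} also gives a CLT of the Salem--Zygmund type \cite{SZ} without any gap condition.

\begin{thm}
Let $B_n$ be a set of $n$ positive integers. Suppose that each nonzero integer has at most $n^{o(1)}$ representations as $\pm b\pm b'$ with $b,b'\in B_n$, uniformly in that integer. For $U$ uniform on $(0,1)$, put $H_n=\sqrt{2/n}\sum_{b\in B_n}\cos(2\pi bU)$. If $\|H_n\|_p\leq(p\log n)^C$ for some constant $C$, all large $n$ and all $p\geq2$, then $H_n\law N(0,1)$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:count} applies to $A=B_n\cup(-B_n)$, and $m^{k/2}\E[H_n^k]$ counts the tuples in $A^k$ with sum $0$. Remove cancelling pairs from such a tuple until it is reduced. The tuples that leave $d\geq1$ entries number $O(R_d\,m^{(k-d)/2})=o(m^{k/2})$. Those that cancel completely number $(1+o(1))(k-1)!!\,m^{k/2}$ if $k$ is even, and there are none if $k$ is odd. The method of moments concludes the proof.
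\end{proof}

\section{The general case}\label{sec:general}

We now examine what happens outside the assumptions of Theorem~\ref{thm:main}.

First, $4$ cannot be replaced by $3$. The complete bipartite graphs in \cite[Section 4.1]{BLO} give triplewise independent linear constructions that satisfy Condition~\ref{cond:1}, and $\xi_n$ has a variance-gamma limit.

Second, Theorem~\ref{thm:minor}(b) shows that some condition like ours is needed, however large $K$ is. It is not even enough that $\sup_n\|\xi_n\|_p<\infty$ for each fixed $p$. To see this, let $n=2^e$ with $e\geq3$, and let $Y_x=P(x)$ for $x\in\F_2^e$, where $P$ is a uniform polynomial of degree at most $2$. This is the second-order Reed--Muller code, whose coordinates are $7$-tuplewise independent. If $R$ is the radical of the alternating form associated with $P$, then $\xi_n^2\in\{0,|R|\}$; see \cite[Chapters 13 and 15]{MS}. So $|\xi_n|$ avoids $(0,1)$, and the CLT fails. Yet a given subspace of dimension $i$ lies in $R$ with probability $2^{-ei+i(i+1)/2}$, and there are $O_k(2^{ei})$ tuples of $k$ vectors whose span has dimension $i$. Hence $\E[\xi_n^{2k}]\leq\E[|R|^k]=O_k(1)$.

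Third, linearity is essential. Following the parity idea of Pruss \cite{Pruss}, take $K+1$ blocks of i.i.d.\ uniform signs, all of the same odd length. Condition on the product of the block sums being positive. Any $K$ blocks remain jointly i.i.d., so the signs are $K$-tuplewise independent, and any $s$ of them contain at least $s/(K+1)$ mutually independent ones. The standardized sum converges to $(K+1)^{-1/2}\sum_iZ_i$, where the $Z_i$'s are independent standard Gaussians conditioned to have a positive product. This limit is not Gaussian: its $(K+1)$-th moment exceeds the Gaussian value by a positive multiple of $\E[\prod_i|Z_i|]$.

\begin{rem}
Our conditions are sufficient but not necessary. Take $\sqrt n$ independent copies of a trace code of length $\sqrt n$ from Theorem~\ref{thm:minor}(b), with $K=4$. Lyapunov's theorem gives a CLT for $\xi_n$. However, the event that $\lceil n^{\delta}\rceil$ given copies vanish has probability $\exp(-O(n^\delta\log n))$, and each copy contains only $O(\log n)$ mutually independent coordinates. With $n^{1/4}$ copies of length $n^{3/4}$, the CLT holds for the same reason, and the vanishing of a single copy already gives $|\xi_n|$ of order $n^{1/4}$ with probability $n^{-O(1)}$. Both conditions then fail.
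\end{rem}

\begin{rem}
We leave two questions open. Under Condition~\ref{cond:1} and pairwise independence, can $4$-tuplewise independence be weakened to $\E[\xi_n^4]\to3$? And is it enough to impose Condition~\ref{cond:1} on sets that contain a positive proportion of the coordinates?
\end{rem}

\appendix

\section{From independent subfamilies to moments}\label{app}

\begin{lem}\label{lem:app}
For a linear construction with pairwise independent coordinates, Condition~\ref{cond:1} implies Condition~\ref{cond:2}.
\end{lem}

\begin{proof}
Let $A$ and $m$ be as in \eqref{eq:T}, and define
\[
\theta(\kappa)=\limsup_n\frac{\log\|T_A\|_{m^\kappa}}{\log m},\qquad\theta=\lim_{\kappa\downarrow0}\theta(\kappa).
\]
The function $\theta(\kappa)$ is nondecreasing and at most $1$. We must show that $\theta\leq1/2$. Suppose instead that $\beta=(2\theta-1)/8$ is positive.

\medskip\noindent
\emph{Step 1: a small saving for every subset.} We claim that there is an $\eta\in(0,\beta]$ such that, for large $n$,
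\begin{equation}\label{eq:saving}
\|T_B\|_p\leq m^\beta+m^{-\eta}|B|\qquad\text{for all }B\subseteq A\text{ and }2\leq p\leq m^\eta.
\end{equation}
We use the familiar splitting into independent pieces, see, e.g., \cite{SS}. A set $B$ with $|B|\geq m^\beta$ involves at least $n^{\beta/2}$ coordinates. By Condition~\ref{cond:1}, it contains a set $B'$ of at least $n^{\kappa_0}$ mutually independent characters, for a fixed $\kappa_0>0$. These are centered and have modulus $1$. Hoeffding's inequality gives $\|T_{B'}\|_p\leq C\sqrt{p|B'|}\leq C\sqrt p\,n^{-\kappa_0/2}|B'|$, with $C$ an absolute constant. Remove such sets until fewer than $m^\beta$ elements remain. The triangle inequality proves \eqref{eq:saving} with $\eta=\min(\beta,\kappa_0/4)$.

\medskip\noindent
\emph{Step 2: an entropy inequality.} Write $H$ for Shannon entropy, in natural units. Suppose that $a\in B$ and $Z$ are random elements with $Z,Z+a\in E$. Then, for even $p$,
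\begin{equation}\label{eq:entropy}
H(a\mid Z)+H(a\mid Z+a)\leq2\log\big(|E|^{1/p}\|T_B\|_p\big).
\end{equation}
Indeed, let $f$ and $f'$ be the laws of $Z$ and $Z'=Z+a$, and let $\pi$ be their joint law. The left side equals $2\,\E\log\big(\sqrt{f(Z)f'(Z')}/\pi(Z,Z')\big)$. Now apply Jensen's inequality and Lemma~\ref{lem:trace}.

\medskip\noindent
\emph{Step 3: a random zero sum.} Fix $0<\kappa\leq\eta/2$. Let $k$ be the smallest even integer that is at least $m^\kappa$, and let $p$ be the largest even integer that is at most $m^{2\kappa}$. The set $E$ of sums of at most $k$ elements of $A$ satisfies $|E|^{1/p}\leq(m+1)^{k/p}\to1$.

Let $(x_1,\dots,x_k)$ be uniform among the $\|T_A\|_k^k$ tuples in $A^k$ with sum $0$. Put
\[
v_r=x_1+\dots+x_r,\qquad h_r=\frac{H(x_1\mid v_r)}{\log m}.
\]
Given $x_{r+1},\dots,x_k$, the first $r$ entries are uniform among the tuples with sum $v_r$. Hence $H(x_1\mid v_r)=H(x_1\mid x_{r+1},\dots,x_k)$. Exchangeability and the chain rule give
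\begin{equation}\label{eq:average}
0\leq h_1\leq\dots\leq h_k\leq1,\qquad\frac1k\sum_{r=1}^kh_r=\frac{\log\|T_A\|_k}{\log m}.
\end{equation}
Apply \eqref{eq:entropy} with $B=A$, $a=x_1$ and $Z=v_r-x_1=-(x_1+x_{r+1}+\dots+x_k)$. Uniformly in $r$, we get
\begin{equation}\label{eq:reflect}
h_r+h_{k+1-r}\leq2\theta(2\kappa)+o(1).
\end{equation}

\medskip\noindent
\emph{Step 4: $h_r$ is small when $r/k$ is small.} Suppose that $2r\leq k$. Let $v=v_{2r-1}$, and keep $Z=v_r-x_1$. Both $v$ and $v_r$ are functions of $x_{r+1},\dots,x_k$. Also, $v-Z=x_1+x_{r+1}+\dots+x_{2r-1}$ has $r$ terms. By exchangeability,
\[
H(x_1\mid v,Z)=H(x_1\mid v,v_r)=h_r\log m.
\]
Let $t=\lceil-\log\PP(x_1\mid v)\rceil$, where the conditional probability is evaluated at the observed values. Then
\[
h_{2r-1}\log m\leq\E[t]\leq h_{2r-1}\log m+1.
\]
As $t$ is a nonnegative integer with mean at most $\log m+1$, we have $H(t)=O(\log\log m)$. As $x_1$ has at most $m$ values, we have $\E[(t-\log m)_+]\leq2$. It follows that
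\[
\PP(t\geq2\beta\log m)\geq h_{2r-1}-2\beta-o(1).
\]

Given $(v,t)$, the element $x_1$ lies in a set $B$ of size at most $e^t$. We always have $\log\|T_B\|_p\leq t$. When $t\geq2\beta\log m$, \eqref{eq:saving} improves this to $t-\eta\log m+\log2$. Apply \eqref{eq:entropy} conditionally on $(v,t)$ and take expectations. Conditioning on $t$ lowers each entropy by at most $H(t)$, so, uniformly in $r$,
\[
h_r\leq h_{2r-1}-\eta(h_{2r-1}-2\beta)+o(1).
\]
In particular, $h_r-2\beta\leq(1-\eta)(h_{2r}-2\beta)+o(1)$. Choose an integer $d$ with $(1-\eta)^d\leq\beta$, and note that $d$ does not depend on $\kappa$. After $d$ iterations, we obtain $h_r\leq3\beta+o(1)$ for all $r\leq2^{-d}k$.

For these $r$, the left side of \eqref{eq:reflect} is at most $1+3\beta+o(1)\leq2\theta(2\kappa)-5\beta+o(1)$. Averaging over all $r$ and using \eqref{eq:average}, we find
\[
2\theta\leq2\theta(\kappa)\leq2\theta(2\kappa)-5\beta\,2^{-d}.
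\]
Letting $\kappa\downarrow0$ gives a contradiction.
\end{proof}

\end{document}
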